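# ONE SEQUENCE OF GOMORY CUTS FOR MANY RESOURCE ENDOWMENTS

Claude

*Autonomous unpublished manuscript*

Consider the integer program

$$(1)\qquad \text{Max } z=c_B\cdot t+c_N\cdot x\quad\text{subject to}\quad Bt+Nx=b,\quad t,x\ge 0\text{ and integer.}$$

All data are integer, $B$ is non-singular of order $n$, $N$ has $m$ columns, and the $n$ unit vectors occur among the columns of $B$ and $N$. The vector $b$ is the resource endowment. Put

$$D=|\det B|,\qquad p^*=c_BB^{-1},\qquad \pi=p^*N-c_N,$$

and suppose that $\pi\ge0$. In the linear program, the one tableau with basis $B$ is then optimal whenever $B^{-1}b\ge 0$. In the interior of this range the prices $p^*$ measure the marginal revenue productivity of the resources.

For the integer program, let $X_b$ be the set of integer $x$, of either sign, for which $B^{-1}(b-Nx)$ is integer. The set $L=X_0$ is a lattice of index $D$ in $\mathbb Z^m$, and the sets $X_b$ are its $D$ residue classes. The *corner problem* is

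$$(2)\qquad \phi(b)=\text{Min}\,\{\pi\cdot x:\ x\in X_b,\ x\ge0\}.$$

A solution of (2) solves (1), with $z(b)=p^*\cdot b-\phi(b)$, provided the corresponding $t$ is non-negative. This happens once all components of $B^{-1}b$ are large enough (Gomory [9]).

Frank [6] proposed a way to obtain a single tableau in the integer case as well. One adds a Gomory fractional cut, makes one dual simplex pivot in the new row, and repeats, paying no attention to variables that become negative. The determinant falls each time, so an all-integer tableau is reached. Only the constant terms depend on $b$. The outcome is a formula in nested remainders for a vector $x(b)$, which solves (2) whenever it is non-negative. Such a formula gives the marginal revenue productivities exactly, which the prices of Gomory and Baumol [10] do not. Frank ended by asking whether the cuts can be chosen so that $x(b)\ge0$ for all $b$ at once, or at least for any one given $b$.

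The known convergence theorems do not answer this. Gomory's proof [8] rests on reoptimizing after each cut. Martin's algorithm [12] has a phase like Frank's, but then reoptimizes. Blair and Jeroslow [2] describe value functions by rounding operations together with a choice of the best among several expressions, and Wolsey [15] interprets such expressions as price functions. Cook, Gerards, Schrijver and Tardos [4] and Eisenbrand and Rothvoss [5] give systems of cuts whose coefficients do not depend on $b$, but which cuts are binding still does. Galesi, Pudlák and Thapen [7] show that cutting-plane refutations of 0–1 problems need hold only five inequalities at a time, but the original constraints may be read again at will. In Frank's procedure only $m$ inequalities are in force, a discarded inequality never returns, and neither the cuts nor the pivots may depend on $b$.

We answer both questions, in three parts.

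(A) For every program, both answers are affirmative once the sign conditions are written as $Mx_j\ge0$ with $M$ a sufficiently large integer. One sequence of fractional cuts, with one pivot each, then solves (2) for every $b$ (Theorem 1).

(B) Without this rewriting, the procedure still succeeds for most programs of large determinant and most endowments. Fix $m\ge3$, a tolerance $\varepsilon>0$, and a bound on the ratios of the components of $\pi>0$. For large $D$ and all but a fraction $\varepsilon$ of the lattices $L$, one sequence solves (2) for all but a fraction $\varepsilon$ of the classes. Its length is bounded independently of $D$ (Theorem 2).

(C) The exceptions in (B) cannot be removed. For each $m\ge4$ and $\pi>0$, a positive proportion of all lattices admit no sequence that serves every $b$ (Theorem 3). There is also a program with $D=8$ and an endowment for which every sequence fails (Section VII).

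We allow a pivot on the variable of an earlier cut. Frank's displayed formulas leave such pivots out, since he took them to be avoidable. That would limit the number of cuts to $m$, which is too few. The familiar problem of maximizing $\xi_1$ subject to $\xi_1\le 2k\xi_2$ and $\xi_1\le 2k(1-\xi_2)$ has $m=2$ and $D=4k$, and needs at least $k$ cuts [14, Chapter 23].

## I.

Let $L^*$ be the lattice of vectors $u$ for which $u\cdot x$ is an integer for all $x\in L$. It is generated by the unit vectors $e_j$ and the rows of $B^{-1}N$, and it contains $\pi$. If $X$ is a translate of $L$ and $u\in L^*$, then $u\cdot x$ has the same fractional part throughout $X$. We write $\lceil\gamma\rceil_u$ for the least number not below $\gamma$ that has this fractional part.

A tableau is determined by its non-basic variables

$$(3)\qquad s_j=u_j\cdot x-\beta_j,\qquad j=1,\dots,m,$$

where the $u_j\in L^*$ are linearly independent and each $s_j$ is integer on $X$. We use the following terms.

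- The *frame* is $(u_1,\dots,u_m)$, and its *cone* is the set of non-negative combinations of the $u_j$.
- The *determinant* $\Delta$ is the index in $L^*$ of the lattice generated by the frame.
- A *case* is a choice of $X$ and $\beta$.
- The *vertex* $y$ is the point at which all $s_j$ vanish.
- A point of $X$ is *admissible* if all $s_j$ are non-negative there.

In the coordinates $s$, the lattice $L$ becomes a sublattice of $\mathbb Z^m$ of index $\Delta$, and $X$ becomes one of its classes. A frame therefore has only $\Delta$ cases up to translation. The *original tableau* has $u_j=e_j$, $\beta=0$ and $\Delta=D$.

A *step* is given by a vector $u=\sum f_ju_j\in L^*$ with all $f_j\ge0$, and a pivot position $i$ with $f_i>0$. It replaces $u_i$ by $u$, and $s_i$ by

$$(4)\qquad s=u\cdot x-\lceil u\cdot y\rceil_u=\sum_j f_js_j-\eta,\qquad 0\le\eta<1.$$

The step is the same in all cases, and only $\eta$ varies. As in [6], it is carried out even when $\eta=0$. Since $s$ is integer on $X$, we have there

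$$(5)\qquad s=\Big\lfloor\sum_j f_js_j\Big\rfloor .$$

(Maps of this form occur in toric geometry as round down functions; see Jung [11].)

A step is *fractional* if all $f_j<1$. The inequalities $s\ge0$ of the fractional steps are exactly the non-zero Gomory cuts obtained from integer combinations of the rows of the tableau, because the linear parts of those rows generate $L^*$.

**Property 1.** An admissible point remains admissible after a step. This follows from (5).

**Property 2.** A step multiplies the determinant by $f_i$. A fractional step exists whenever $\Delta>1$.

**Property 3.** Let $\pi=\sum\alpha_ju_j$ with $\alpha\ge0$. After a step the coefficients are $\alpha_i/f_i$ and $\alpha_j-f_j\alpha_i/f_i$. So $\pi$ stays in the cone exactly when $i$ minimizes $\alpha_j/f_j$ over the positive $f_j$, which is the dual simplex rule. Each cone lies in the preceding one. Hence, if $\pi$ lies in the last cone of a sequence, every pivot has obeyed the rule.

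**Property 4.** If $\Delta=1$, the vertex lies in $X$. Once the vertex lies in $X$, all later $\eta$ are zero and it does not move.

DEFINITION: A *reduction* is a sequence of fractional steps that obeys the dual simplex rule and ends with determinant 1. Ties in the rule may be broken freely. The reduction *solves* the class $X_b$ if its last vertex $x(b)$ is non-negative.

By Properties 1, 3 and 4, the point $x(b)$ minimizes $\pi\cdot x$ over a subset of $X_b$ that includes all its non-negative points. So if the class is solved, $x(b)$ is optimal in (2). By Properties 2 and 4, any sequence of fractional steps that obeys the rule and has determinant $\Delta$ at its end can be completed to a reduction in fewer than $\Delta$ further steps. The completion does not move a vertex that is already in $X$.

These notions involve only $L$ and $\pi$. Every sublattice $L$ of finite index, with any integer $\pi\ge0$, comes from a program (1). Take for $B$ a basis of $L$, and put $N=I$, $c_B=0$, $c_N=-\pi$.

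## II.

We begin with steps that need not be fractional and that all pivot in the first position. Let $L\subseteq\mathbb Z^m$ have index $D$. For a class $X\subseteq \mathbb Z^m$ and a non-negative $u\in L^*$, put

$$h_X(u)=\text{Min}\,\{u\cdot x:\ x\in X,\ x\ge0\}.$$

A *chain* is a sequence in $L^*$ of the form

$$(6)\qquad v_0=e_1,\qquad v_k=f_kv_{k-1}+w_k\quad(k=1,\dots,K),$$

where $f_k>0$, and $w_k\ge0$ has first component zero. The corresponding steps produce the inequalities $v_k\cdot x\ge\gamma_k$, where

$$(7)\qquad \gamma_0=0,\qquad \gamma_k=\lceil f_k\gamma_{k-1}\rceil_{v_k}.$$

By Property 1, $0\le\gamma_k\le h_X(v_k)$. We say that $u$ is *attained* if some chain ends in $u$ with $\gamma_K=h_X(u)$ for every class $X$.

LEMMA 1: *Every non-negative $u\in L^*$ with positive first component is attained.*

The proof uses induction on a supporting hyperplane and lifts cuts from it, an idea due to Schrijver [13]. Here the lifting must be done after the inequality of that hyperplane has been discarded, and for all classes together.

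PROOF: (a) Let $v$ be attained, and let $v'=fv+w$ continue the chain, with $D\sum_jw_j\le1$. Then $v'$ is attained. Indeed, since $De_j\in L$, the minimum $h_X(v)$ is taken at a point $x$ with all components less than $D$. Hence

$$fh_X(v)\le\lceil fh_X(v)\rceil_{v'}\le h_X(v')\le v'\cdot x<fh_X(v)+1 .$$

The second and third terms differ by an integer, so they are equal. In particular, a positive multiple of an attained vector is attained if it lies in $L^*$.

(b) Let $d$ be the greatest common divisor of the first components of the vectors of $L$. On the non-negative points of $X$, the number $x_1/d$ takes every non-negative value with the appropriate fractional part, since the other components can be raised by multiples of $D$. One step therefore attains $e_1/d$, and by (a) all positive multiples of $e_1$ in $L^*$ are attained. This settles $m=1$, and we proceed by induction on $m$.

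(c) By (a) and (b) we may suppose that $u=\theta_0e_1+a$ is an integer vector, where $a\ne0$ has first component zero. Let $Q$ be the larger of $\theta_0$ and $D\sum a_j$. List in increasing order the reduced fractions $\sigma/\theta$ in $[0,1/\theta_0]$ with $\theta\le Q$. To each associate the vector $\theta e_1+\sigma a$. The first vector is $e_1$ and the last is $u$. It suffices to show that if

$$q=\theta e_1+\sigma a,\qquad q'=\theta'e_1+\sigma'a$$

are consecutive and $q$ is attained, then $q'$ is attained.

Consecutive Farey fractions satisfy $\sigma'\theta-\sigma\theta'=1$ and $\theta+\theta'>Q$. It follows that

$$(8)\qquad q'=\frac{\theta'}{\theta}\,q+\frac a\theta .$$

Also, for an integer $r\ge1$ and $H=r\theta+\theta'>Q$,

$$(r-1)q+q'=\frac{H-\theta}{H}\,(rq+q')+\frac aH .$$

By repeated use of (a), it is therefore enough to attain $rq+q'$ for some integer $r\ge0$.

(d) Let a bar denote deletion of the first component. Put $h=h_X(q)$, and

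$$\bar L=\{\bar x:\ x\in L,\ q\cdot x=0\},\qquad \bar X=\{\bar x:\ x\in X,\ q\cdot x=h\}.$$

Then $\bar L$ has finite index in $\mathbb Z^{m-1}$ and does not depend on $X$, and $\bar X$ is one of its classes. By (8), $\bar a/\theta\in\bar L^*$. Renumber so that $a_2>0$. By induction there is a chain $g_0=e_2,\ g_1,\dots,g_K=a/\theta$ for $\bar L$ that attains its last vector. We regard the $g_k$ as $m$-vectors with first component zero. Let $f_k$ be the multipliers of this chain and $\gamma_k$ its values for $\bar X$.

The vectors of $L$ orthogonal to $q$ form a direct summand of $L$, so an integer-valued linear function on them extends to one on $L$. There are thus real numbers $\lambda_k$ with $g_k+\lambda_kq\in L^*$. By (8) we may take $\lambda_K=\theta'/\theta$.

Choose a large $M_K\in\lambda_K+\mathbb Z$. Working backwards, let $M_{k-1}$ be the least member of $\lambda_{k-1}+\mathbb Z$ not below $M_k/f_k$. The ratios $F_k=M_k/M_{k-1}$ satisfy $F_k\le f_k$, and $F_k\to f_k$ as $M_K\to\infty$. Put $G_k=M_kq+g_k\in L^*$. Then

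$$G_0=M_0q+e_2,\qquad G_k=F_kG_{k-1}+(g_k-F_kg_{k-1}).$$

The last bracket is non-negative and has first component zero. So $G_0,\dots,G_K$ continue the chain that attains $q$.

At a point of $X$ with $q\cdot x=h$ we have $G_k\cdot x=M_kh+g_k\cdot x$. Consequently

$$\lceil M_kh+\gamma\rceil_{G_k}=M_kh+\lceil\gamma\rceil_{g_k}$$

for all $\gamma$, where the rounding on the right refers to $\bar X$. The value of the chain at $G_0$ is therefore $M_0h$. If its value at $G_{k-1}$ is $M_{k-1}h+\gamma_{k-1}$, its value at $G_k$ is $M_kh+\lceil F_k\gamma_{k-1}\rceil_{g_k}$. Rounding up is constant on a small interval to the left of any number, $\gamma_{k-1}\ge0$, and there are finitely many classes. So for large $M_K$ this value is $M_kh+\gamma_k$, for every $k$ and $X$.

(e) It remains to show that $M_Kh+\gamma_K=h_X(G_K)$. Among the $x\in X$ with $q\cdot x=h$ and $\bar x\ge0$, choose one that minimizes $a\cdot x$. Then $a\cdot x/\theta=\gamma_K$. A non-negative point $x^0\in X$ with $q\cdot x^0=h$ is one of the competitors, so

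$$\theta x_1=h-\sigma\,a\cdot x\ \ge\ h-\sigma\,a\cdot x^0=\theta x_1^0\ge0 .$$

Thus $x\ge0$, although the condition $x_1\ge0$ was not imposed, and $G_K\cdot x=M_Kh+\gamma_K$. Hence $G_K=(M_K-\theta'/\theta)\,q+q'$ is attained, as (c) requires. q.e.d.

The lemma applies to any tableau through the coordinates (3). If $u\in L^*$ lies in the cone and has a positive coefficient on $u_i$, then one sequence of steps replaces $u_i$ by $u$. In every case the new $\beta_i$ is the minimum of $u\cdot x$ over the points that were admissible at the start.

## III.

LEMMA 2: *Let the real vector $c$ be interior to the cone of a frame. Consider any set of cases in each of which $c\cdot x$ has a unique minimizer $x^*$ among the admissible points. Then one sequence of steps moves the vertex to $x^*$ in all these cases and leaves $c$ interior to the cone. A member of the frame whose variable vanishes at $x^*$ in all these cases may be left in place.*

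PROOF: We may suppose the cases finite in number. We replace the members of the frame in turn, so that each new variable vanishes at $x^*$. At each stage $c$ will remain interior, and $x^*$ will remain its unique minimizer.

Suppose $u_i$ is next. For $v$ near $c$, the admissible points with $v\cdot x\le v\cdot x^*$ lie in a fixed finite set. So $x^*$ minimizes every $v$ in an open neighborhood of $c$. Take $\varepsilon>0$ with $v^0=c+\varepsilon u_i$ in this neighborhood. If $c=\sum\alpha_ju_j$, then

$$(\alpha_i+\varepsilon)\,c=\alpha_iv^0+\varepsilon\sum_{j\ne i}\alpha_ju_j .$$

Hence $c$ remains interior when $u_i$ is replaced by any $v$ near $v^0$. For such $v$, the solutions of

$$(9)\qquad v\cdot x\ge v\cdot x^*,\qquad u_j\cdot x\ge\beta_j\ \ (j\ne i),\qquad c\cdot x\le c\cdot x^*$$

lie in a fixed bounded set.

When $v=v^0$, the first and last conditions give $u_i\cdot x\ge u_i\cdot x^*\ge\beta_i$. So $x^*$ is then the only solution of (9) in $X$. Each of the finitely many other points of $X$ in the bounded set violates some condition, and still does so for $v$ near $v^0$. Choose such a $v$ with a positive multiple in $L^*$. Lemma 1 replaces the $i$-th inequality by that multiple of $v\cdot x\ge v\cdot x^*$. q.e.d.

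We next make all steps fractional. Suppose that one inequality of a tableau is

$$(10)\qquad k\,u\cdot x\ge k\beta-\rho,$$

where $u\in L^*$, the function $u\cdot x-\beta$ is integer on $X$, and $k,\rho$ are integers with $0\le\rho<k$. For $k\ge2$, take the step with coefficient $(k-1)/k$ on this inequality and zero on the others. It is fractional and leaves the cone unchanged. It replaces $k$ by $k-1$, and $\rho$ by $\lfloor\rho(k-1)/k\rfloor=\max(\rho-1,0)$. Repeating it, we obtain:

**Property 5.** If $1\le k'\le k-\rho$, then $k-k'$ fractional steps turn (10) into $k'u\cdot x\ge k'\beta$. The steps do not depend on $\rho$.

For a tableau $T$ and a positive integer $M$, let $MT$ be the tableau with non-basic variables $Ms_j$. It has the same cone and vertex as $T$.

LEMMA 3: *Suppose a sequence of steps leads from $T$ to $T'$. For every positive integer $M'$ and all sufficiently large $M$, a sequence of fractional steps, the same in all cases, leads from $MT$ to $M'T'$.*

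PROOF: By working backwards from the last step, it is enough to treat a single step $u=\sum f_ju_j$. Let $\Delta$ be the determinant of $T$, and let $\beta=u\cdot y+\eta$ be the new constant. The $f_j$ are multiples of $1/\Delta$, and by (4) so is $\eta$.

Put $k=\Delta M'$, and let $M$ exceed $M'$ and all the numbers $kf_j$. In $MT$, the step

$$ku=\sum_j\frac{kf_j}{M}\,(Mu_j)$$

with the same pivot position is fractional. It yields (10) with $\rho=k\eta\le k-M'$. Property 5 turns this into $M'u\cdot x\ge M'\beta$. Property 5 with $\rho=0$ lowers the factor of each other inequality from $M$ to $M'$. q.e.d.

If $T$ is the original tableau, $MT$ is the tableau of (1) with the redundant constraints $Mx_j\ge0$ adjoined and their slacks made non-basic. When $x_j$ is the slack of a resource constraint, this amounts to multiplying that constraint by $M$.

THEOREM 1: *For every program (1) with $\pi\ge0$ there is an $M_0$ such that, for each integer $M\ge M_0$, the tableau with non-basic variables $Mx_1,\dots,Mx_m$ has a reduction that solves $X_b$ for every integer $b$.*

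PROOF: If $\pi=0$, every pivot obeys the rule, and we may replace $\pi$ by $e_1$. So suppose, after renumbering, that $\pi_1>0$. By Lemma 1, a sequence of steps leads from the original tableau to

$$\pi\cdot x\ge\phi(b),\qquad x_2\ge0,\ \dots,\ x_m\ge0 .$$

Put $a=\pi-\pi_1e_1$. Let $g=(0,g_2,\dots,g_m)$, where the $g_j$ are positive and $1,g_2,\dots,g_m$ are linearly independent over the rationals. For rational $\varepsilon>0$, the vector $c=\pi+\varepsilon a+\varepsilon^2g$ is interior to the present cone. It takes different values at different integer points, so it has a unique admissible minimizer $x^*$ in each class.

On admissible points, $\pi\cdot x$ and $a\cdot x$ are multiples of $1/D$, and $a\cdot x$ and $g\cdot x$ are non-negative. So for small $\varepsilon$, in all $D$ classes, $x^*$ satisfies $\pi\cdot x^*=\phi(b)$ and minimizes $a\cdot x$ subject to this. Comparison with an optimal solution $x^0$ of (2) gives

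$$\pi_1x_1^*=\phi(b)-a\cdot x^*\ge\phi(b)-a\cdot x^0=\pi_1x_1^0\ge0 .$$

Hence $x^*\ge0$.

Apply Lemma 2, leaving $\pi$ in the frame. The vertex moves to $x^*$ in every class. By Lemma 3, the same tableau is reached by fractional steps when we start from the variables $Mx_j$. Its cone contains $\pi$, so every pivot obeys the rule. Complete the sequence to a reduction. q.e.d.

## IV.

We now read off prices and marginal revenue productivities. At the $k$-th step of a reduction, the vertex moves along a fixed edge until $s_i=\eta_k(b)/f_i$. This raises $\pi\cdot y$ by $\mu_k\eta_k(b)$, where $\mu_k=\alpha_i/f_i\ge0$ is the dual price of the cut when it enters. For the reduction of Theorem 1, therefore,

$$(11)\qquad x(b)=\sum_k\eta_k(b)\,r_k,\qquad \phi(b)=\sum_k\mu_k\,\eta_k(b),$$

where neither the vectors $r_k$ nor the prices $\mu_k$ depend on $b$. Call $b$ *non-degenerate* if $B^{-1}(b-Nx(b))\ge0$. If both $b$ and $b+e_i$ are non-degenerate, the marginal revenue productivity of resource $i$ is

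$$(12)\qquad z(b+e_i)-z(b)=p_i^*-\sum_k\mu_k\,[\eta_k(b+e_i)-\eta_k(b)].$$

Thus one list of prices, on the resources and the cuts, gives the exact marginal products throughout the non-degenerate range.

The value alone has a simpler form, with no choice among competing expressions.

COROLLARY 1: *There are rational vectors $\ell_k$ and positive numbers $f_k$ such that, for all non-degenerate $b$,*

$$z(b)=\Big\lfloor \ell_K\cdot b+f_K\big\lfloor \ell_{K-1}\cdot b+\cdots+f_2\lfloor\ell_1\cdot b\rfloor\cdots\big\rfloor\Big\rfloor .$$

PROOF: If $\pi=0$, then $z(b)=\lfloor p^*\cdot b\rfloor$. Otherwise suppose $\pi_1>0$, and take a chain (6) with $K\ge1$ that attains $\pi$. Each $v_k$ differs by an integer vector from $\lambda B^{-1}N$ for some integer row $\lambda$. With $p_k=\lambda B^{-1}$, we have $v_k\cdot x\equiv p_k\cdot b\pmod 1$ on $X_b$. We may take $p_0=0$ and $p_K=p^*$. Put $\psi_k=p_k\cdot b-\gamma_k$. Then (7) reads

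$$\psi_k=\lfloor(p_k-f_kp_{k-1})\cdot b+f_k\psi_{k-1}\rfloor ,$$

with $\psi_0=0$ and $\psi_K=z(b)$. q.e.d.

Finitely many endowments, degenerate or not, can be handled from an artificial basis. Write $A=(B,N)$, $c_A=(c_B,c_N)$ and $w=(t,x)$.

COROLLARY 2: *Let $p$ be a rational vector with $pA>c_A$ in every component, and let $S$ be a finite set of endowments for which (1) is feasible. Adjoin activities that sell each resource in lots of $Q$ units at the prices $p$, and start from the basis formed by these activities. For suitable $Q$, the reduction of Theorem 1 yields an optimal solution of (1) for every $b\in S$.*

PROOF: Take $Q$ with $Qp$ integer. The new corner problem is to minimize $(pA-c_A)\cdot w$ over the integer $w\ge0$ with $Aw\equiv b\pmod Q$. Any feasible solution of (1) is a competitor. So for $b\in S$ the minimizers lie in a bounded set that does not depend on $Q$. For large $Q$ they must satisfy $Aw=b$. On that set the objective equals $p\cdot b-c_A\cdot w$, so they are optimal in (1). q.e.d.

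## V.

We return to the original tableau. Multiplying by $M$ served to make the frame long in comparison with other vectors of $L^*$. For a typical lattice of large index the frame is long already, because $L^*$ has a basis of vectors of length about $D^{-1/m}$. Aliev and Letchford [1] used this fact to study the strength of a single cut. We use it for an entire reduction.

THEOREM 2: *Let $m\ge3$, $\Gamma\ge1$ and $0<\varepsilon<1$. There are numbers $K_0$ and $D_0$, depending only on these, with the following property. Let $D\ge D_0$, and let $\pi>0$ satisfy $\max\pi_j\le\Gamma\min\pi_j$. Then for at least a fraction $1-\varepsilon$ of the sublattices of $\mathbb Z^m$ of index $D$, the original tableau has a reduction of at most $K_0$ steps that solves at least $(1-\varepsilon)D$ classes.*

PROOF: Scale $\pi$ so that $\max\pi_j=1$, and let $\|\cdot\|$ be the maximum norm. For $r=1,2,\dots$ put $\kappa_r=\varepsilon\,2^{-r-3}(3r)^{1-m}$, and

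$$S_r=\{x\ne0:\ \|x\|\le rD^{1/m},\ \ |\pi\cdot x|\le\kappa_rD^{1/m}\}.$$

Call $L$ *$\nu$-regular* if it meets none of $S_1,\dots,S_\nu$.

(a) We first show that, for fixed $\nu$ and large $D$, at least a fraction $1-\varepsilon$ of the lattices are $\nu$-regular.

By the Hermite normal form, the number of sublattices with diagonal $(d_1,\dots,d_m)$ is

$$(13)\qquad d_1^{m-1}d_2^{m-2}\cdots d_{m-1}.$$

Here $d_1\cdots d_m=D$, and $d_1e_1$ generates $L\cap\mathbb Ze_1$. For fixed $d$, the map

$$(d,d_2,\dots,d_m)\mapsto(dd_2,d_3,\dots,d_m,1)$$

is one-to-one and multiplies (13) by $D/d$. So the fraction of lattices with $d_1=d$ is at most $d/D$. Any primitive integer vector can be carried to $e_1$ by a unimodular map. Hence the fraction of lattices that contain a given integer $x\ne0$ is at most $\sum d/D$, summed over the common divisors $d$ of its components.

Put $R=rD^{1/m}$. If $d>R$, no point of $S_r$ is divisible by $d$. If $d\le R$, at most $(3R/d)^{m-1}(2\kappa_rD^{1/m}/d+1)$ points are, as one sees by choosing last a component with $\pi_j=1$. Since $m\ge3$, summing over $d$ bounds the fraction of lattices that meet $S_r$ by

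$$(3r)^{m-1}\big(4\kappa_r+(1+\log R)\,D^{-1/m}\big).$$

For large $D$ this is at most $\varepsilon2^{-r}$, uniformly in $\pi$, which proves the claim.

(b) It remains to find a $\nu$ such that every $\nu$-regular instance with $D\ge\nu$ has a reduction of at most $\nu$ steps that solves $(1-\varepsilon)D$ classes. Suppose there is none, and take a counterexample for each $\nu$.

The lattices $D^{-1/m}L$ have determinant 1 and no non-zero vector of norm below $\kappa_1/m$. Mahler's compactness theorem [3, Chapter V] states that such a sequence has a subsequence with convergent bases. Along a subsequence, then, $L=U\mathbb Z^m$, where $D^{-1/m}U$ tends to a non-singular matrix with rows $\omega_1,\dots,\omega_m$. We may also suppose that $\pi$ tends to a vector $\pi^0$, which is positive.

Use the coordinates $\xi=U^{-1}x$. Both $L$ and $L^*$ become $\mathbb Z^m$, and the original frame consists of the rows $u_j$ of $U$. The scaled cost vector $c^\nu=D^{-1/m}\pi U$ tends to $c=\sum\pi^0_j\omega_j$. By regularity, $c\cdot\xi\ne0$ for every integer $\xi\ne0$.

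Translate each class to $\mathbb Z^m$. The $D$ classes then correspond to the $D$ points $y$ of $U^{-1}\mathbb Z^m$ in $[0,1)^m$, and the original inequalities become $u_j\cdot(\xi-y)\ge0$. Since $U^{-1}\to0$, the fraction of these points that lie in a given box in the unit cube tends to its volume.

(c) Let $\omega_1',\dots,\omega_m'$ be near $\omega_1,\dots,\omega_m$, and let $y\in[0,1]^m$. The set defined by $\omega'_j\cdot(\xi-y)\ge0$ for all $j$ contains an integer point of bounded norm. Also, the coefficients of $c$ on the $\omega_j'$ are positive and bounded away from zero. So the integer minimizer of $c\cdot\xi$ on this set has norm at most a constant $C$.

The equations $\omega_j\cdot(\xi-y)=0$, with $\xi$ integer and $\|\xi\|\le C$, define finitely many hyperplanes in $y$. Choose a finite union $Y\subset(0,1)^m$ of closed boxes that misses them and has volume greater than $1-\varepsilon$. By compactness, whenever $\omega'_j$ is near enough to $\omega_j$,

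$$(14)\qquad \omega'_j\cdot(\xi-y)\ \text{ has the sign of }\ \omega_j\cdot(\xi-y)\qquad(y\in Y,\ \xi\text{ integer},\ \|\xi\|\le C).$$

Choose integer vectors $q_1,\dots,q_m$ in turn, with $q_i$ interior to the cone of $q_1,\dots,q_{i-1},\omega_i,\dots,\omega_m$. Take each so close in direction to $\omega_i$ that the preceding statements apply to positive multiples of the $q_i$.

Shrink $Y$, keeping it a finite union of closed boxes of volume greater than $1-\varepsilon$, so that no $q_j\cdot y$ is an integer on $Y$. These numbers then stay at distance at least $2\delta$ from the integers, for some $\delta>0$. Let $T$ be the tableau

$$q_j\cdot\xi\ge\beta_j=\lceil q_j\cdot y\rceil,\qquad j=1,\dots,m,$$

and let $\xi^*$ be its unique admissible minimizer of $c\cdot\xi$. For large $\nu$, (14) applies both to multiples of the $q_j$ and to $D^{-1/m}u_j$. So for $y\in Y$, the point $\xi^*$ satisfies the original inequalities.

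By Lemmas 2 and 3, there are an integer $M$ and a sequence of fractional steps that moves the vertex of $MT$ to $\xi^*$ and keeps $c$ interior to the cone. Neither depends on $\nu$ or $y$.

(d) We now reach $MT$ from the original tableau. For $i=1,\dots,m$ in turn, replace $u_i$ by $k_iq_i$, where the integers $k_i$ do not depend on $\nu$.

For large $\nu$, all coefficients of these steps are positive. The coefficient of $k_iq_i$ on $u_j$, for $j\ge i$, tends to zero. Its coefficient on $k_jq_j$, for $j<i$, tends to a constant multiple of $k_i/k_j$. Choose $k_m$ first, and then each of $k_{m-1},\dots,k_1$ much larger than the one before. All $m$ steps are then fractional for large $\nu$.

The $i$-th step changes the value of $q_i$ at the vertex by less than $1/k_i$, and preserves the other $m-1$ equations. The directions of the frames converge to linearly independent ones. So the vertex moves in all by $O(1/k_m)$, with a constant that does not depend on the $k_i$.

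Take $k_m\ge M/\delta$ so large that the new vertex $y'$ has $|q_j\cdot(y'-y)|\le\delta$ for all $j$. For $y\in Y$, the $j$-th inequality then has the form (10), with $u=q_j$, $k=k_j$, $\beta=\beta_j$, and

$$0\le\rho=k_j(\beta_j-q_j\cdot y')\le k_j(1-\delta)\le k_j-M .$$

Property 5 leads from here to $MT$.

(e) Follow the steps of (d) by those of (c). The last cone does not depend on $\nu$ and has $c$ in its interior. For large $\nu$ it contains $c^\nu$, so all pivots obey the rule. The number of steps and the last determinant do not depend on $\nu$. We can therefore complete the sequence to a reduction of bounded length.

This reduction solves every class with $y\in Y$. For large $\nu$ these are more than $(1-\varepsilon)D$ classes, and the length is less than $\nu$. This contradicts the choice of the counterexamples. q.e.d.

For the lattices of Theorem 2, formula (12) has at most $K_0$ terms. For each resource $i$ it is exact, in the non-degenerate range, on at least $(1-2\varepsilon)D$ classes of endowments.

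## VI.

It might be hoped that a longer reduction would take care of the remaining classes. The next theorem shows that this fails for a positive proportion of lattices, whatever the length.

THEOREM 3: *Let $m\ge4$ and $\pi>0$. There is a $\kappa>0$ with the following property. For all large $H$, at least a fraction $\kappa$ of the sublattices of $\mathbb Z^m$ of index at most $H$ are such that no reduction of the original tableau solves every class.*

PROOF: Regard the indices $1,\dots,m$ as the non-zero residues modulo $m+1$, and put

$$\Lambda=\Big\{\xi\in\mathbb Z^m:\ \sum_j j\,\xi_j\equiv0\pmod{m+1}\Big\}.$$

This lattice contains no $e_k$, and no $e_k-e_j$ with $j\ne k$. Let $V_i$ be the set of $v\in\Lambda$ with components in $\{-1,0,1\}$, with $v_i=0$, and with $\sum_j v_j>0$.

(a) We claim that if $w\ge0$ and $w\cdot v\le0$ for all $v\in V_i$, then $w$ is a multiple of $e_i$.

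Write $o=(m+1)/2$ when $m+1$ is even, and ignore every term containing $o$ when it is odd. If $j\notin\{i,-i,o\}$, then $e_j+e_{-j}\in V_i$, so $w_j=0$. Now let $j\neq i$ be $-i$ or $o$. Choose a residue $k$ with

$$k\notin\{0,i,j\},\qquad j+k\notin\{0,i,-i,o\}.$$

For $j=-i$ this excludes only $0,\ i,\ -i,\ 2i,\ i+o$. For $j=o$ it excludes only $0,\ i,\ o,\ o+i,\ o-i$. So at most four residues are excluded if $m+1$ is odd, and at most five if it is even, and $k$ exists. We have $e_j+e_k-e_{j+k}\in V_i$ and $w_{j+k}=0$. Hence $w_j=0$.

(b) Let $\delta>0$ be small in terms of $m$, and write $\mathbf 1=(1,\dots,1)$. There is a non-empty open set $\mathcal O$ of non-singular matrices, with rows $\omega_j$, on which the following hold.

1. For each $i$, $\omega_i\cdot v<0$ for all $v\in V_i$.
2. The vector $c=\sum\omega_j$ is within $\delta$ of $\mathbf 1$ in the maximum norm.
3. If $u$ lies in the cone of the $\omega_j$ and $u\cdot v<0$ for all $v\in V_i$, then $u$ is a positive multiple of a vector within $\delta$ of $e_i$.

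Condition 2 holds near the identity matrix. So does condition 3, since otherwise a limit of normalized vectors $u$ would contradict (a). Condition 1 holds near the matrix with rows $e_j-\tau\mathbf 1$, for any $\tau>0$. Taking $\tau$ small gives $\mathcal O$.

Take a matrix in $\mathcal O$ and a number $\lambda>0$, and let $U$ have rows $\lambda\omega_j/\pi_j$. Suppose that $L=U\Lambda$ lies in $\mathbb Z^m$. We show that no reduction solves all classes of $L$. In the coordinates $\xi=U^{-1}x$, the lattice is $\Lambda$, the original frame consists of the rows of $U$, and the cost vector is $\lambda c$.

(c) Call a frame of a reduction *confined* if $u_j\cdot v<0$ for all $j$ and all $v\in V_j$. The original frame is confined. All later frames lie in the original cone. So by condition 3, a confined frame has the form $u_j=r_j\omega_j'$, with $r_j>0$ and $\|\omega'_j-e_j\|\le\delta$. For $v\in V_j$, the number $u_j\cdot v$ is a non-zero integer, while $|\omega'_j\cdot v|\le m\delta$. Therefore

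$$(15)\qquad 1/r_j\le m\delta .$$

For small $\delta$, a confined frame thus has determinant greater than 1. Every reduction must consequently contain a step from a confined frame to one that is not confined. Let this step be $u=\sum f_ju_j$, with pivot position $i$. Then $u\cdot v\ge0$ for some $v\in V_i$.

Put $W=\sum_{j\ne i}f_jr_j$. Since $u_i\cdot v\le-1$, and the components of $v$ are at most 1,

$$f_i\le\sum_{j\ne i}f_j\,u_j\cdot v\le(1+m\delta)W .$$

Choose $k\ne i$ with $f_kr_k\ge W/m$. Put $\theta=1-1/(2m)$, and define integers

$$\hat s_i=-1,\qquad \hat s_k=\lceil(1+\theta)r_k\rceil,\qquad \hat s_j=\lceil\theta r_j\rceil\quad(j\ne i,k).$$

If $\delta\le1/(2m^2)$, then

$$(16)\qquad \sum_jf_j\hat s_j\ge\Big(\theta+\frac1m-1-m\delta\Big)W\ge0 .$$

(d) Assign to each $x\in\mathbb Z^m$ the values of the non-basic variables at $x$, computed for the class that contains $x$. In the original tableau this map is the identity. A fractional step composes it with the map (5), which is onto $\mathbb Z^m$ because the pivot coefficient lies between 0 and 1. So there is a point $\hat x$, in some class $X$, at which the variables of the confined tableau take the values $\hat s$.

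By (5) and (16), the point $\hat x$ is admissible after the step, and hence in the last tableau. The last vertex $y$ for $X$ therefore has $\pi\cdot y\le\pi\cdot\hat x$.

Suppose the reduction solves $X$. Then $y\ge0$, so $y$ is admissible in every tableau, including the confined one. In particular $y\ne\hat x$, since $\hat s_i<0$. The vector $d=U^{-1}(\hat x-y)$ is thus a non-zero member of $\Lambda$ with $c\cdot d\ge0$ and $u_j\cdot d\le\hat s_j$ for all $j$. By (15),

$$c\cdot d\ge0,\qquad \omega_k'\cdot d\le1+\theta+m\delta,\qquad \omega'_j\cdot d\le\theta+m\delta\quad(j\ne k).$$

For small $\delta$, the solutions of these inequalities lie arbitrarily close to the simplex

$$\sum_j d_j\ge0,\qquad d_k\le1+\theta,\qquad d_j\le\theta\quad(j\ne k).$$

Their integer solutions then lie in this simplex. Its only integer points are $0$, $e_k$ and the vectors $e_k-e_j$. None of these is a non-zero member of $\Lambda$, so the reduction does not solve $X$.

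(e) It remains to count. Fix a basis matrix $E$ of $\Lambda$. The matrices $UE$, as $\lambda$ and the matrix in $\mathcal O$ vary, form an open cone. Choose in it a small ball on which $0<|\det|<1$, and on which every entry of $A^{-1}A'-I$ is less than 1 in absolute value for any two members $A,A'$.

Dilate the ball by $H^{1/m}$. For large $H$ it contains at least a constant times $H^m$ integer matrices. They generate lattices of index at most $H$ to which (b)–(d) apply. These lattices are distinct, since $A^{-1}A'$ can be an integer matrix only if $A=A'$.

By (13), summing first over $d_1$, the total number of sublattices of index at most $H$ does not exceed

$$H^m\prod_{j=2}^m\sum_{d\ge1}d^{-j}\le2^mH^m .$$

The ratio of the two counts is therefore bounded away from zero. q.e.d.

Part (d) shows why this does not conflict with Theorem 1. When the starting variables are $Mx_j$, the initial map is no longer onto, and the point $\hat x$ need not exist.

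## VII.

A small program shows both the failure and its repair:

$$\text{Max } 2t_1+2t_2+x_3\quad\text{subject to}\quad 2t_1+x_1+x_3=b_1,\qquad 2t_2+x_2+x_3=b_2 .$$

Here $x_1$ and $x_2$ are slacks, $D=4$, $p^*=(1,1)$ and $\pi=(1,1,1)$. The lattice $L$ consists of the vectors whose components all have the same parity. For $b\equiv(0,0),(1,0),(0,1),(1,1)$ modulo 2, the solutions of (2) are $0,e_1,e_2,e_3$ respectively.

Up to a permutation of the components there is only one first step. It has $f=(\tfrac12,\tfrac12,0)$ and pivots on $x_1$. After this step the point $(-1,1,0)$ is admissible. It lies in the class of $e_3$ and has cost 0, whereas $\phi=1$. So no reduction of the original tableau solves all four classes.

Now multiply the first resource constraint by 2, so that its slack is $2x_1$. The frame is $(2e_1,e_2,e_3)$, with determinant 8. Table 1 gives a reduction. Its last three columns list $\eta_k(b)$ for the stated residues of $b$. For $b\equiv(0,0)$, all $\eta_k$ are zero.

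TABLE 1

| $k$ | $u$ | $f$ | pivot | new $\Delta$ | $\mu_k$ | (1,0) | (0,1) | (1,1) |
|---|---|---|---|---|---|---|---|---|
| 1 | (3/2, 1/2, 0) | (3/4, 1/2, 0) | 1 | 6 | 2/3 | 1/2 | 1/2 | 0 |
| 2 | (1, 1/2, 1/2) | (2/3, 1/6, 1/2) | 1 | 4 | 1 | 2/3 | 1/6 | 1/2 |
| 3 | (1/2, 1/2, 1) | (1/2, 1/4, 3/4) | 3 | 3 | 2/3 | 0 | 1/4 | 3/4 |
| 4 | (1/2, 1, 1/2) | (1/3, 2/3, 1/3) | 2 | 2 | 1/2 | 0 | 2/3 | 0 |
| 5 | (1, 1, 1) | (1/2, 1/2, 1/2) | 1 | 1 | 1 | 0 | 0 | 0 |

The last vertices are $0,e_1,e_2,e_3$. In each non-zero class $\sum\mu_k\eta_k=1$, as (11) requires. By (12), the marginal revenue productivity of the first resource is 0 if $b\equiv(0,0)$, is 2 if $b\equiv(1,0)$, and is 1 if $b_2$ is odd.

A second example shows that even one given endowment may be out of reach of the original tableau. Take six variables $x_{ij}$, one for each edge of the complete graph on four nodes, and let all $\pi_{ij}=1$. Let $L$ consist of the integer vectors whose sum at each node is even, so that $D=8$. Let $X$ be the class in which all four sums are odd. Then $\phi=2$.

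The first step has $f_{ij}=\tfrac12$ on the edges that leave some set of nodes, and zero elsewhere. Up to symmetry there are two possibilities.

1. The set is $\{1\}$ and the pivot is on $x_{12}$. The point with $x_{12}=-1$, $x_{13}=x_{14}=1$ and all other components zero lies in $X$ and becomes admissible. Its cost is 1.
2. The set is $\{1,2\}$ and the pivot is on $x_{13}$. The point with $x_{13}=-1$, $x_{24}=1$ and all other components zero lies in $X$ and becomes admissible. Its cost is 0.

Either way the last vertex costs less than $\phi$, so it cannot be non-negative.

## VIII.

After a rewriting of its sign conditions, every corner problem can be solved by fractional cuts with no reoptimization, no return to a discarded constraint, and no knowledge of the endowment. One all-integer tableau, with one list of prices, then serves the whole non-degenerate range, much as one optimal basis does in linear programming. For the tableau as given, with $m\ge3$ fixed and positive reduced costs of comparable size, a bounded number of cuts suffices for most lattices of large index and most endowments. For $m\ge4$, a positive proportion of lattices leave some endowments unsolved under every choice of cuts.

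These are existence results. The multiplier $M$ and the number of cuts in Theorem 1 can be very large, and the compactness argument of Theorem 2 gives no estimate of $K_0$. We make no claim for the particular selection rule that Frank tried. It remains open how $K_0$ grows with $m$ and $1/\varepsilon$, and whether Theorem 3 also holds for $m=3$.

## BIBLIOGRAPHY

[1] I. Aliev and A. N. Letchford, "Iterated Chvátal–Gomory Cuts and the Geometry of Numbers," arXiv:1306.6031 (2013).

[2] C. E. Blair and R. G. Jeroslow, "The Value Function of an Integer Program," *Mathematical Programming*, vol. 23 (1982), pp. 237–273.

[3] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Berlin, Springer, 1959.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming*, vol. 34 (1986), pp. 251–264.

[5] F. Eisenbrand and T. Rothvoss, "A Parameterized Linear Formulation of the Integer Hull," arXiv:2501.02347 (2025).

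[6] C. R. Frank, Jr., "Integer Programming, Marginal Revenue Productivity, and Pricing of Resources," Economic Growth Center, Yale University, Center Discussion Paper No. 4, March 31, 1966.

[7] N. Galesi, P. Pudlák, and N. Thapen, "The Space Complexity of Cutting Planes Refutations," Electronic Colloquium on Computational Complexity, Report No. 138 (2014).

[8] R. E. Gomory, "An Algorithm for Integer Solutions to Linear Programs," in R. L. Graves and P. Wolfe, eds., *Recent Advances in Mathematical Programming*, New York, McGraw-Hill, 1963.

[9] R. E. Gomory, "On the Relation between Integer and Noninteger Solutions to Linear Programs," *Proceedings of the National Academy of Sciences*, vol. 53 (1965), pp. 260–265.

[10] R. E. Gomory and W. J. Baumol, "Integer Programming and Pricing," *Econometrica*, vol. 28 (1960), pp. 521–550.

[11] S.-J. Jung, "Terminal Quotient Singularities in Dimension Three via Variation of GIT," arXiv:1502.03579 (2015).

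[12] G. T. Martin, "An Accelerated Euclidean Algorithm for Integer Linear Programming," in R. L. Graves and P. Wolfe, eds., *Recent Advances in Mathematical Programming*, New York, McGraw-Hill, 1963.

[13] A. Schrijver, "On Cutting Planes," *Annals of Discrete Mathematics*, vol. 9 (1980), pp. 291–296.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Chichester, Wiley, 1986.

[15] L. A. Wolsey, "Integer Programming Duality: Price Functions and Sensitivity Analysis," *Mathematical Programming*, vol. 20 (1981), pp. 173–195.
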